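# Solver accuracy for population parameters in mixed models defined by dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mixed model is defined by an ordinary differential equation (ODE), inference relies on a numerical scheme of order $p$ and step size $h$. Donnet and Samson (2007) bounded the resulting error on the posterior distribution by $C_yh^p$, with a data-dependent constant. For $N$ subjects, $J$ observations per subject and noise level $\sigma$, a standard entropy argument gives a mean error of order $\sqrt{NJ}\,h^p/\sigma$. We show that the factor $\sqrt J/\sigma$ can be removed for the population parameter. The random effects follow a compactly supported exponential family.

If the individual parameters are stably identifiable, the prior is regular and $\sigma$ is known up to a fixed factor, the mean total variation error is at most $C\sqrt N h^p$, uniformly in $J$ and in the noise scale. At a fixed noise scale, the error on the joint posterior with $\sigma^2$ is at most $C(\sqrt Nh^p+\sqrt{NJ}h^{2p})$. Both rates are attained.

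Without identifiability, we give a model in which no step size works uniformly in $\sigma$. Adding suitable noise to the data then makes $h^p=o(N^{-1/2})$ sufficient again, on average over any prior on the population parameter. This holds for convergent designs, with $\sigma$ either known, or a priori independent of that parameter and in a fixed interval.

**KEYWORDS:** Bayesian estimation, Incomplete data model, Maximum likelihood, Nonlinear mixed-effects model, ODE integration, Step size

## 1 Introduction

In pharmacokinetics and related fields, each subject follows an ODE with its own non-observed parameter $\phi_i$. The quantity of interest is usually the parameter $\beta$ of the distribution of the $\phi_i$. Estimation algorithms solve the ODE for every subject at every iteration, so it matters how coarse the solver may be.

Donnet and Samson (2007) prove that a scheme of order $p$ changes the conditional distribution of the random effects, the likelihood and the posterior distribution by $O(h^p)$. Their constant for the posterior contains the inverse of the marginal likelihood and requires a lower bound on $\sigma$. Capistrán et al. (2016) obtain the same order for Bayes factors, and Barbillon et al. (2017) treat emulators in mixed models. The general stability bounds of Cotter et al. (2010), Sprungk (2020) and Cvetković and Lie (2025) also depend on the marginal likelihood.

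Other works make the sample size explicit. For least squares with $n$ observations and no random effects, Xue et al. (2010) show that $h=O(n^{-a})$ with $a>1/\min(p,4)$ is sufficient. Christen et al. (2017) derive a solver tolerance of order $\sigma/n$, that is $\sigma/(NJ)$ here. The entropy argument recalled in Section 2.2 relaxes this to $\sigma/\sqrt{NJ}$. For fixed $J$ and $\sigma$, the condition $h^p=o(N^{-1/2})$ is therefore known; see also Ackerberg et al. (2009). These tolerances all vanish when the measurements on each subject become numerous or precise.

Our objective is to remove this dependence. More informative individual data make the conditional distribution of $\phi_i$ more sensitive to the solver in total variation, but they also make it narrower. The two effects cancel in the score for $\beta$.

Section 2 states the assumptions. Section 3 treats the conditional distribution when $\phi_i$ is identifiable. Section 4 deduces bounds for maximum likelihood and the main bound for the posterior (Theorem 3), then treats non-identifiable models (Theorem 4). Section 5 shows that the posterior rates are attained and that identifiability cannot be dropped from Theorem 3.

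## 2 Models and notations

### 2.1 A mixed model defined by ODEs

For $i\le N$ and times $t_1,\dots,t_J\in[t_0,T]$, possibly repeated, the model $\mathcal M$ is
$$y_i=G(\phi_i)+\sigma\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,I_J),\qquad \phi_i\sim\pi(\cdot;\beta),$$
with all the $\phi_i,\varepsilon_i$ independent. Here $G(\phi)=(g(t_j,\phi))_{j\le J}$, $g=H\circ f$, and
$$\partial_tf=F(f,t,\phi),\qquad f(t_0,\phi)=f_0(\phi).$$

We let $\sigma\in[s,Rs]$, where $R\ge1$ is fixed and the scale $s>0$ is arbitrary. We use the coordinates $\theta=(\beta,u)\in\Theta=B\times[R^{-2},1]$, with $u=s^2/\sigma^2$. If $R=1$, then $\sigma$ is known and $u$ is deleted from the statements and proofs.

- **Assumption H1:** $\pi(\phi;\beta)=e^{\langle\beta,S(\phi)\rangle-\psi(\beta)}\pi_0(\phi)$, where $\pi_0$ is a positive continuous density on a compact set $K\subset\mathbb R^k$, $S$ is Lipschitz, and $B$ is a compact subset of a Euclidean space.
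- **Assumption H2:** $F$ is $C^2$, $f_0$ is $C^1$ near $K$, the solution exists on $[t_0,T]$ for $\phi\in K$, and $H$ is Lipschitz.

Gaussian random effects truncated to $K$ satisfy H1. By H2, $|G(\phi)-G(\phi')|\le L\sqrt J|\phi-\phi'|$ for a constant $L$.

### 2.2 The approximate model

The model $\mathcal M_h$ uses a numerical approximation $g_h$ in place of $g$. Its distributions carry the subscript $h$.

- **Assumption H3:** $g_h$ is measurable, and $|g_h(t_j,\phi)-g(t_j,\phi)|\le\delta:=C_0h^p$ for all $j$ and all $\phi\in K$.

Continuity of $g_h$ is not required, so adaptive solvers satisfying this bound are covered. Theorems 1 to 3 also use the following assumption.

- **Assumption H4:** $K$ and $B$ are convex with non-empty interiors, $\nabla^2\psi$ is positive definite on $B$, $H$ is $C^1$, $J>k$, and, for some $\lambda>0$,
$$|G(\phi)-G(\phi')|\ge\lambda\sqrt J\,|\phi-\phi'|\qquad(\phi,\phi'\in K).$$

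The data always come from $\mathcal M$, with true values $\theta^*$ and $\phi_i^*$. We write $\mathbb E$ for the expectation at fixed $\theta^*$, and $\overline{\mathbb E}$ when $\theta^*$ is drawn from the prior. We write $D$, $W_1$ and $\mathrm{KL}$ for the total variation distance, the Wasserstein distance and the relative entropy. Set
$$\tau=s/\sqrt J,\qquad \eta=\delta/\tau .$$

Constants $c,C,C_m,\tau_0$ may depend on the ODE, on $R$, and on the fixed sets, functions and constants in the assumptions. Unless stated otherwise, they do not depend on $N$, $J$, the observation times, $s$, $h$ or $\theta^*$. The notation $Z=O_*(a)$ means that $\mathbb E|Z|^m\le C_ma^m$ for every $m\ge1$.

The relative entropy between the laws of $(\theta,\phi,y)$ under $\mathcal M$ and $\mathcal M_h$ is at most $NJ\delta^2/(2s^2)$. The chain rule and Pinsker's inequality give, for every prior, the standard bound
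$$\overline{\mathbb E}\,D(p_{\theta|Y},p_{h,\theta|Y})\le\frac{\sqrt{NJ}\,\delta}{2s}=\frac{\sqrt N\delta}{2\tau}.\tag{1}$$
This is the bound we improve.

## 3 The conditional distribution of the non-observed data

The Hastings-Metropolis algorithm on $\mathcal M_h$ targets $p_{h,\phi_i|Y}(\cdot;\theta)$.

**Theorem 1.** *Assume H1–H4. For each subject,*
$$\sup_{\theta}W_1(p_{\phi_i|Y},p_{h,\phi_i|Y})=O_*(h^p),\qquad \sup_\theta D(p_{\phi_i|Y},p_{h,\phi_i|Y})=O_*(\sqrt Jh^p/s).$$

To prepare the proof, drop the index $i$ and put
$$x=\frac{\phi-\phi^*}{\tau},\quad w(x)=\frac{G(\phi)-G(\phi^*)}s,\quad r(x)=\frac{G_h(\phi)-G(\phi)}s,\quad \xi=\frac{\sigma^*\varepsilon}s,\quad \zeta(x)=\frac{\langle\xi,r(x)\rangle}\eta .$$
Then $w$ is $L$-Lipschitz, $w(0)=0$, $|w(x)|\ge\lambda|x|$ and $|r|\le\eta$. Given $\phi^*$, each $\zeta(x)$ is centered Gaussian with variance at most $R^2$. For $\alpha\in[0,1]$, let
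$$U_\alpha=\tfrac12|w+\alpha r|^2-\langle\xi,w+\alpha r\rangle,$$
and let $E_{\theta,\alpha}$ be the expectation under the density proportional to $e^{-uU_\alpha}\pi(\phi;\beta)$. The values $\alpha=0$ and $\alpha=1$ give the exact and the approximate conditional distributions.

**Lemma 1.** *Assume H1–H4. There is a function $A\ge1$ of $(\phi^*,\varepsilon)$, with $A=O_*(1)$, such that for all $\theta$, $\alpha$ and $m\ge 1$,*
$$E_{\theta,\alpha}\big(|x|^2+\zeta^2+|U_\alpha|\big)^m\le C_m(A+\alpha^2\eta^2)^m .$$

The lemma is proved in Appendix A.

**Proof of Theorem 1.** For a bounded function $\chi$,
$$\partial_\alpha E_{\theta,\alpha}\chi=-u\operatorname{Cov}_{\theta,\alpha}(\chi,\partial_\alpha U_\alpha),\qquad|\partial_\alpha U_\alpha|\le\eta(L|x|+\eta+|\zeta|).\tag{2}$$
Suppose that $\eta\le1$. By Lemma 1, $\partial_\alpha U_\alpha$ has $L^2$ norm at most $CA^{1/2}\eta$. Taking indicators in (2) gives $D\le CA\eta$. A 1-Lipschitz function of $\phi$ has standard deviation at most $CA^{1/2}\tau$, so $W_1\le CA\tau\eta=CA\delta$.

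If $\eta>1$, then $D\le\eta$, and $W_1\le\tau(E_{\theta,0}|x|+E_{\theta,1}|x|)\le CA\delta$. ∎

We shall also need
$$|E_{\theta,1}U_1-E_{\theta,0}U_0|\le CA^2(\eta+\eta^2).\tag{3}$$
For $\eta>1$, this follows directly from Lemma 1. For $\eta\le1$, it follows by integrating $\partial_\alpha E_{\theta,\alpha}U_\alpha=E_{\theta,\alpha}\partial_\alpha U_\alpha-u\operatorname{Cov}_{\theta,\alpha}(U_\alpha,\partial_\alpha U_\alpha)$.

## 4 Estimation of parameters

### 4.1 Maximum likelihood approach

Let $\ell$ and $\ell_h$ be the two log-likelihoods, and let $\Delta=\ell_h-\ell$. A point $\hat\theta_h\in\Theta$ is called stationary if $\langle\nabla\ell_h(\hat\theta_h),\theta-\hat\theta_h\rangle\le0$ for all $\theta\in\Theta$. Every local maximum is stationary.

**Theorem 2.** *Assume H1–H4.*

1. *We have $\sup_\theta|\nabla_\beta\Delta|=O_*(Nh^p)$.*
2. *There is $\tau_0>0$ such that, if $s/\sqrt J\le\tau_0$, the following holds on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C_mN^{-m}$ for all $m$. The exact likelihood has a unique maximizer $\hat\theta$ and, uniformly over the stationary points of $\ell_h$,*
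$$|\hat\beta_h-\hat\beta|\,1_{\mathcal E}=O_*(h^p),\qquad \Big|\frac{\hat\sigma_h^2}{\hat\sigma^2}-1\Big|\,1_{\mathcal E}=O_*\Big(\frac{(1+s^{-1})h^p}{\sqrt J}+\frac{h^{2p}}{s^2}\Big).$$

In particular, part 2 applies to any stationary limit in $\Theta$ of the SAEM algorithm (Kuhn and Lavielle, 2004) run on $\mathcal M_h$. No hypothesis on the Hessian of either likelihood is made. The curvature we need is given by the next lemma, proved in Appendix A.

**Lemma 2.** *Assume H1–H4. There is $\tau_0>0$ such that, for $\tau\le\tau_0$, there are events $\mathcal E\subset\mathcal E_1$ with the following properties for all $m$.*

- *$\mathbb P(\mathcal E_1^c)\le C_m(NJ)^{-m}$, and on $\mathcal E_1$ we have $\partial_u^2\ell\le-cNJ$ throughout $\Theta$.*
- *$\mathbb P(\mathcal E^c)\le C_mN^{-m}$, and on $\mathcal E$ we have $\nabla^2\ell\preceq-cN\operatorname{diag}(I,J)$ throughout $\Theta$.*

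**Proof of Theorem 2.** 1. Up to a constant, a subject contributes to $\ell$ the term
$$\tfrac J2\log u-\tfrac u2|\xi|^2-\psi(\beta)+\log\int e^{\langle\beta,S\rangle-uU_0}\pi_0\,d\phi.\tag{4}$$
For $\ell_h$, replace $U_0$ by $U_1$. The gradient of the last term is $E_{\theta,0}(S,-U_0)$, and its Hessian is the covariance matrix of $(S,-U_0)$.

Put $\bar A=N^{-1}\sum_iA_i^2=O_*(1)$. The proof of Theorem 1, (3) and Lemma 1 give, throughout $\Theta$,
$$|\nabla_\beta\Delta|\le CN\bar A\delta,\qquad|\partial_u\Delta|\le CN\bar A(\eta+\eta^2),\qquad|\partial_u\nabla_\beta\ell|\le CN\bar A\tau.\tag{5}$$

2. On $\mathcal E$, the function $\ell$ is strictly concave. Let $a=|\hat\beta_h-\hat\beta|$ and $b=|\hat u_h-\hat u|$. Concavity and the two stationarity conditions yield
$$cN(a^2+Jb^2)\le\langle\nabla\Delta(\hat\theta_h),\hat\theta_h-\hat\theta\rangle\le CN\bar A\{\delta a+(\eta+\eta^2)b\}.$$
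Hence $b\le C\bar A\{\delta/\sqrt J+(\eta+\eta^2)/J\}$, which is the second claim. Since $b\le1$ and $\delta\le\tau_0\eta$, we also have $b\le C\bar A\eta$.

Because $\Theta$ is a product, stationarity holds in $\beta$ separately. Therefore
$$cNa^2\le\langle\nabla_\beta\ell_h(\hat\beta_h,\hat u_h)-\nabla_\beta\ell(\hat\beta_h,\hat u),\hat\beta_h-\hat\beta\rangle\le CN\bar A(\delta+\tau b)a,$$
and $a\le C\bar A^2\delta$. ∎

### 4.2 Bayesian approach

- **Assumption H5:** Under the prior, $\beta$ and $u$ are independent. Each has a density lying between $M^{-1}$ and $M$ times a positive log-concave function.

A Gamma prior on $\sigma^{-2}$, restricted to $\sigma\in[s,Rs]$, satisfies this with $M$ independent of $s$.

**Theorem 3.** *Assume H1–H5. Then*
$$\overline{\mathbb E}\,D(p_{\beta|Y},p_{h,\beta|Y})\le C\sqrt N\,h^p,\tag{6}$$
$$\overline{\mathbb E}\,D(p_{\theta|Y},p_{h,\theta|Y})\le C\big\{(1+s^{-1})\sqrt N\,h^p+s^{-2}\sqrt{NJ}\,h^{2p}\big\}.\tag{7}$$
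*If $s/\sqrt J\le\tau_0$, both bounds hold at every fixed $\theta^*\in\Theta$, and moreover $\mathbb E\,W_1(p_{\beta|Y},p_{h,\beta|Y})\le Ch^p$.*

By (6), the posterior of $\beta$ can be accurate even when the solver error is much larger than the measurement noise. The last bound controls the bias of the posterior mean, uniformly in $N$.

**Lemma 3.** *Let $P$ be a probability measure on a compact convex set of bounded diameter, and let $dQ\propto e^\chi dP$ with $\chi$ $\Lambda$-Lipschitz. Then $D(P,Q)$ and $W_1(P,Q)$ are at most $C\Lambda$.*

*If the density of $P$ is within a bounded factor of $e^V$, where $V+\kappa|\cdot|^2/2$ is concave and $\kappa>0$, then $D(P,Q)\le C\Lambda/\sqrt\kappa$ and $W_1(P,Q)\le C\Lambda/\kappa$.*

**Proof.** For the first claim, differentiate along the normalized measures $e^{\alpha\chi}dP$ as in (2).

The second claim combines classical results. The measure $P$ satisfies a logarithmic Sobolev inequality with constant $C/\kappa$ (Bobkov and Ledoux, 2000; Holley and Stroock, 1987). Hence $W_1(P,Q)^2\le C\,\mathrm{KL}(Q\|P)/\kappa$ (Bobkov and Götze, 1999). Moreover
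$$\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|Q)=E_Q\chi-E_P\chi\le\Lambda W_1(P,Q).$$
Combine these two inequalities and apply Pinsker's inequality. ∎

**Proof of Theorem 3.** If $\tau>\tau_0$, both bounds follow from (1). Suppose that $\tau\le\tau_0$ and fix $\theta^*$.

Let $P^\beta$ and $Q^\beta$ be the exact and approximate posterior laws of $u$ given $\beta$. Let $\bar\Delta(\beta)$ be the log-ratio of the approximate to the exact marginal posterior density of $\beta$. Differentiation under the integral gives
$$\nabla\bar\Delta=E_{Q^\beta}\nabla_\beta\Delta+(E_{Q^\beta}-E_{P^\beta})\nabla_\beta\ell .$$
By (5), the second term has norm at most $CN\bar A\tau\,W_1(P^\beta,Q^\beta)$. On $\mathcal E_1$, Lemma 3 gives
$$W_1(P^\beta,Q^\beta)\le\min\{1,\,C\bar A(\eta+\eta^2)/J\}\le C\bar A\eta/\sqrt J,$$
as one sees by separating the cases $\eta\le\sqrt J$ and $\eta>\sqrt J$. Thus, on $\mathcal E_1$,
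$$|\nabla\bar\Delta-E_{Q^\beta}\nabla_\beta\Delta|\le CN\bar A^2\delta/\sqrt J,\tag{8}$$
and $\bar\Delta$ is $CN\bar A^2\delta$-Lipschitz.

On the whole sample space, the first part of Lemma 3 gives
$$W_1(P^\beta,Q^\beta)\le\min\{1,CN\bar A(\eta+\eta^2)\}\le CN\bar A\eta .$$
So $\bar\Delta$ is always $CN^2\bar A^2\delta$-Lipschitz.

Marginals of log-concave functions are log-concave (Prékopa, 1973). On $\mathcal E$, the law $p_{\beta|Y}$ therefore satisfies the condition of Lemma 3 with $\kappa=cN$. For the two marginal posteriors we obtain
$$D\le C\bar A^2\delta(\sqrt N+N^21_{\mathcal E^c}),\qquad W_1\le C\bar A^2\delta(1+N^21_{\mathcal E^c}).$$
Lemma 2 and the Cauchy-Schwarz inequality give (6) and the bound on $W_1$.

The distance between the joint posteriors exceeds that between the marginals by at most
$$\sup_\beta D(P^\beta,Q^\beta)\le CN\bar A(\eta+\eta^2)\{(NJ)^{-1/2}+1_{\mathcal E_1^c}\}.$$
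The expectation of the right side is at most $C\sqrt{N/J}\,(\eta+\eta^2)$. This proves (7). ∎

### 4.3 Bayesian approach without identifiability

Without H4, (6) is false (Section 5.2), because the numerical error can separate values of $\phi$ that the exact model confounds. We repair this by adding noise to the data.

This device comes from noisy approximate Bayesian computation (Fearnhead and Prangle, 2012). Dean et al. (2014) study the Fisher information it loses in identifiable hidden Markov models. Here the loss must be controlled uniformly in $N$, $J$ and the prior, and the Fisher information may be singular.

- **Assumption H6:** One design is fixed for each $J$. The empirical measures $\nu_J$ of the observation times converge weakly to a measure $\nu$ whose support contains all the observation times.

Equispaced designs satisfy H6, and any single design can be included in such a sequence. Let $\rho\in(0,1]$, and consider two cases.

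(a) $\sigma>0$ is known and arbitrary. Noise is added if $\sigma^2<J\rho^2$.

(b) $\sigma\in[s,Rs]$ is unknown, $s$ is fixed, and $\sigma$ is a priori independent of $\beta$. Noise is added if $J\ge\rho^{-5}$.

Adding noise means adding an independent $\mathcal N(0,J\rho^2)$ variable to each observation, which gives data $y'$. We then let $p^\rho_{h,\beta|Y}$ be the posterior of $\beta$ given $y'$ in $\mathcal M_h$, with residual variance $v=\sigma^2+J\rho^2$. If no noise is added, $p^\rho_{h,\beta|Y}=p_{h,\beta|Y}$.

**Theorem 4.** *Assume H1–H3 and H6. In each of the cases (a) and (b), there are a constant $C$ and a function $\omega$, with $\omega(\rho)\to0$ as $\rho\to0$, such that*
$$\overline{\mathbb E}\,D(p_{\beta|Y},p^\rho_{h,\beta|Y})\le\omega(\rho)+C\rho^{-5/2}\sqrt N\,h^p$$
*for all $N,J,h$, all priors allowed in that case and, in case (a), all $\sigma$. The function $\omega$ depends on the model and on the sequence of designs. In case (b), $C$ and $\omega$ also depend on $s$ and $R$.*

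The comparison is with the exact posterior given the original data. If $\sqrt Nh^p\to0$, the choice $\rho=(\sqrt Nh^p)^{1/5}$ makes the error tend to zero, uniformly in $J$ and in the prior.

Write $I$ for conditional mutual information. The main step is the following lemma, proved in Appendix B.

**Lemma 4.** *Consider any sequence of choices of $(N,J,\rho)$, of the prior and, in case (a), of $\sigma$, along which noise is added and $\rho\to0$. Under the assumptions of Theorem 4, $I(\beta;y\mid y')\to0$.*

**Proof of Theorem 4.** If no noise is added, (1) gives the result. Otherwise, (1) applied to $y'$ bounds the mean distance between $p^\rho_{h,\beta|Y}$ and the exact posterior $p_{\beta|Y'}$ by $\sqrt N\delta/(2\rho)$. Furthermore,
$$\overline{\mathbb E}\,\mathrm{KL}(p_{\beta|Y}\|p_{\beta|Y'})=I(\beta;y\mid y').$$
By Pinsker's inequality, we may take for $\omega(\rho)$ the supremum of $\min\{1,\sqrt{I(\beta;y\mid y')/2}\}$ over all choices in which noise is added with this $\rho$. It tends to zero by Lemma 4. ∎

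## 5 Application to two explicit models

In both examples $[t_0,T]=[0,1]$, $H$ is the identity, $B=[-1,1]$ and $1/h$ is an integer. The density $\pi_0$ and the priors are uniform. Half of the observations are made at $t=0$ and half at $t=1$.

### 5.1 The rates of Theorem 3 are attained

Take $K=[0,1]$, $S(\phi)=\phi$, $s=1$, $R=2$, and
$$\partial_tf=(p+1)t^p,\qquad f(0,\phi)=\phi.$$
The Taylor scheme of order $p$ loses $h^{p+1}$ at each step, so $g_h=g-t\delta$ on the grid, with $\delta=h^p$. For $p=2$, it coincides here with the Local Linearization scheme used by Donnet and Samson. Assumptions H1–H5 hold with $\lambda=1$.

**Proposition 1.** *In this model, there are $c>0$ and $n_0$ such that, for $N,J,1/h\ge n_0$,*
$$\overline{\mathbb E}\,D(p_{\beta|Y},p_{h,\beta|Y})\ge c\min(1,\sqrt Nh^p),$$
$$\overline{\mathbb E}\,D(p_{\theta|Y},p_{h,\theta|Y})\ge c\min(1,\sqrt Nh^p+\sqrt{NJ}h^{2p}).$$

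**Proof.** 1. Let $(\vartheta,n)$ stand for $(\beta,N)$ or $(u,NJ)$. Shifting $\vartheta^*$ by $a$, without changing the data, changes the joint law of $(\theta^*,y)$ by at most $C\sqrt n\,a$ in total variation. This follows from the uniform prior and from Pinsker's inequality for the complete data.

Choose $a=c/\sqrt n$ so that this change is at most $1/3$. Consider an interval of length less than $a$, depending on $y$ and on the other coordinate. It cannot contain both $\vartheta^*$ and $\vartheta^*+a$, so it contains $\vartheta^*$ with probability at most $2/3$.

Let $\chi$ be the log-ratio of the approximate to the exact posterior density, marginal or joint. Suppose that $|\partial_\vartheta\chi|\ge\Lambda$ everywhere, with probability at least $5/6$. Applying the above to the interval $\{|\chi|<a\Lambda/3\}$ shows that $|\chi(\theta^*)|\ge a\Lambda/3$ with probability at least $1/6$. Hence
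$$\overline{\mathbb E}\,D=\tfrac12\overline{\mathbb E}\,|e^{\chi(\theta^*)}-1|\ge c\min(1,\Lambda/\sqrt n).\tag{9}$$

2. Subtract $t_j^{p+1}$ from the data, and let $\bar y_i$ be the subject means. The conditional law of $\phi_i$ is $\mathcal N(\bar y_i+\beta/(uJ),1/(uJ))$ truncated to $[0,1]$. In $\mathcal M_h$, $\bar y_i$ becomes $\bar y_i+\delta/2$.

The derivative of the conditional mean in $\bar y_i$ is $uJ$ times the conditional variance. It is nonnegative, and at least $1/2$ on $[1/8,7/8]$ for large $J$. Thus
$$\partial_\beta\Delta\ge\tfrac\delta4\,\#\{i:\bar y_i\in[1/4,3/4]\}.$$
By the law of large numbers and (8), $\bar\Delta'\ge cN\delta$ on $B$ with probability at least $5/6$ when $n_0$ is large. Now (9) gives the first bound.

3. Passing to $\mathcal M_h$ changes the within-subject sum of squares by $N\eta^2/4+\sigma^*\sqrt N\eta Z$, with $Z\sim\mathcal N(0,1)$. Dropping a nonpositive term, we get
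$$\partial_u\Delta\le-\frac{N\eta^2}8+\sqrt N\eta|Z|+\frac J2\sum_i\sup_\theta E_{\theta,0}(\bar y_i-\phi_i)^2 .$$
By Lemma 1, the last term has expectation at most $CN$. If $\eta$ exceeds a large constant, then $\partial_u\Delta\le-N\eta^2/16$ with probability at least $5/6$, and (9) gives the lower bound $c\min(1,\sqrt{NJ}\delta^2)$. Otherwise $\sqrt{NJ}\delta^2\le C\sqrt N\delta$. Since the joint distance dominates the marginal one, the second bound follows in both cases. ∎

### 5.2 Identifiability cannot be dropped from Theorem 3

Take $K=[-1,1]^2$, $S(\phi)=\phi^{(1)}+\phi^{(2)}$, $J=4$, $\sigma$ known, and
$$\partial_tf=\phi^{(2)}(2t-1),\qquad f(0,\phi)=\phi^{(1)}.$$
The exact solution equals $\phi^{(1)}$ at both observation times. The Euler scheme gives $\phi^{(1)}-h\phi^{(2)}$ at $t=1$. All of H1–H5 hold, except the last inequality of H4.

**Proposition 2.** *In this model, for every sequence of step sizes $h_N$,*
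$$\lim_{N\to\infty}\ \lim_{\sigma\to0}\ \overline{\mathbb E}\,D(p_{\beta|Y},p_{h_N,\beta|Y})=1.$$

**Proof.** Fix $N$ and $h$, and let $\sigma\to0$. The exact conditional law concentrates its first coordinate at $\phi_i^{*(1)}$ and leaves the law of the second unchanged. The approximate one converges to the point mass at $(\phi_i^{*(1)},0)$.

Put $\psi_1(\beta)=\log(\sinh\beta/\beta)$ and $\Sigma=\sum_i\phi_i^{*(1)}$. The posteriors converge in total variation to densities proportional to $e^{\beta\Sigma-N\psi_1(\beta)}$ and $e^{\beta\Sigma-2N\psi_1(\beta)}$. These limits do not depend on $h$. As $N\to\infty$, they concentrate at $\beta^*$ and at the solution of $2\psi_1'(\beta)=\psi_1'(\beta^*)$. These points differ unless $\beta^*=0$. ∎

## 6 Discussion

Under H1–H5, the condition $h^p\ll\sigma/\sqrt{NJ}$ given by (1) becomes $h^p\ll N^{-1/2}$ for the population parameter. For the joint posterior at a fixed noise scale, it becomes $h^p\ll\min\{N^{-1/2},(NJ)^{-1/4}\}$. Proposition 1 shows that neither can be weakened in general.

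These results have limits. The bounds hold in mean under the exact model, whereas those of Donnet and Samson hold for each data set. We use an exponential family and a bounded range for $\sigma$. We do not claim that the dependence on $s$ in (7) is optimal. Finally, the proof of Theorem 4 gives no rate for $\omega$.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Condition on $\phi^*$. The variable $x$ ranges over the convex set $K_*=(K-\phi^*)/\tau$, which contains $0$.

1. Let $M_n=\sup_{|x|\le2^n}|\langle\xi,w(x)\rangle|$. The increments of this Gaussian process have standard deviation at most $RL|x-x'|$. Dudley's entropy bound and Gaussian concentration give $M_n=O_*(2^n)$. Thus $Z=\sum_{n\ge0}2^{-3n/2}M_n=O_*(1)$, and Young's inequality gives
$$|\langle\xi,w(x)\rangle|\le Z(1+2|x|)^{3/2}\le\tfrac{\lambda^2}8|x|^2+A_0,\qquad A_0=C(1+Z^4).$$

Put $\gamma=\min(1,\lambda^2)/(16R^2)$. We have $|w|^2/2-\alpha^2\eta^2\le|w+\alpha r|^2\le2|w|^2+2\alpha^2\eta^2$ and $\alpha\eta|\zeta|\le\gamma\zeta^2+C\alpha^2\eta^2$. With $a=A_0+C\alpha^2\eta^2$, it follows that
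$$\tfrac{\lambda^2}8|x|^2-\gamma\zeta^2-a\le U_\alpha\le2L^2|x|^2+\gamma\zeta^2+a.\tag{10}$$

2. Let $\Gamma_1$ and $\Gamma_2$ be the probability measures on $K_*$ proportional to $e^{-\gamma|x|^2}$ and $e^{-2L^2|x|^2}$. Since $K_*/b\subset K_*$ for $b\ge1$, a change of scale shows that the ratio of their normalizing constants is at most $(2L^2/\gamma)^{k/2}$.

Use (10) in the numerator and the denominator of $E_{\theta,\alpha}$, and Jensen's inequality in the denominator. As $\pi$ is bounded above and below,
$$\log E_{\theta,\alpha}e^{\gamma(|x|^2+\zeta^2)}\le C+2a+\log\int e^{2\gamma\zeta^2}d\Gamma_1+\gamma\int\zeta^2d\Gamma_2 .$$
Let $A$ be $1+A_0$ plus the last two terms. It does not depend on $\theta$ or $\alpha$.

The first integral is at least $1$, and has bounded expectation because $2\gamma R^2\le1/8$. The second integral has bounded moments by Jensen's inequality. So $A=O_*(1)$.

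The exponential bound gives the stated moments of $|x|^2+\zeta^2$, and (10) gives those of $|U_\alpha|$. ∎

### A.2 Proof of Lemma 2

Let $V_i=\sup_\theta u^2\operatorname{Var}_{\theta,0}(U_0)\le CA_i^2$, and let $\epsilon=1/(4k+4)$. Since $J>k$, we have $k\le(1-4\epsilon)J$.

1. We show that $\mathbb EV_i\le(1-3\epsilon)J/2$ for small $\tau$. This is clear for large $J$. For each of the finitely many remaining values of $J$, it suffices to show that $\mathbb EV_i\to k/2$ along any sequence with $\tau\to0$. We may assume that the observation times and $\sigma^*/s$ converge.

Fix $\varepsilon$ and an interior point $\phi^*$ of $K$. As $\partial_\phi g$ is continuous, $w(x)\to\mathsf Mx$ for a matrix with $|\mathsf Mx|\ge\lambda|x|$. Also $U_0\ge\lambda^2|x|^2/2-L|\xi||x|$.

Along any convergent sequence of values of $\theta$, dominated convergence shows that the conditional law of $x$ converges, with all its moments, to a Gaussian law of precision $u\mathsf M^\top\mathsf M$. Under this law, the limit of $uU_0$ is a constant plus a $\chi^2_k/2$ variable. Hence $V_i\to k/2$ pointwise. The moment bounds of Appendix A.1, which hold for each $\phi^*$, and the boundedness of $\pi$ give $\mathbb EV_i\to k/2$.

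2. Define
$$\mathcal E_1=\Big\{\frac1N\sum_iV_i\le(1-2\epsilon)\frac J2\Big\},\qquad\mathcal E=\mathcal E_1\cap\Big\{\frac1N\sum_iA_i\le\mathbb EA_1+1\Big\}.$$
Centered averages of independent $O_*(1)$ variables are $O_*(N^{-1/2})$. Markov's inequality gives the two probability bounds.

By (4), the quadratic form of $-\nabla^2\ell$ at $(a,b)$ is
$$N\,a^\top\nabla^2\psi\,a+\frac{NJb^2}{2u^2}-\sum_i\operatorname{Var}_{\theta,0}(\langle a,S\rangle-bU_0).$$
The $i$th variance is at most $(1+\epsilon^{-1})CA_i\tau^2|a|^2+(1+\epsilon)V_ib^2/u^2$. Since $(1+\epsilon)(1-2\epsilon)\le1-\epsilon$, both curvature bounds follow for small $\tau_0$. ∎

## B Proof of Lemma 4

Passing to subsequences, we may assume that $J\to\infty$, or that $J$ is constant. In the second case, replace $\nu$ by $\nu_J$. In both cases $\nu_J\to\nu$, the observation times lie in the support of $\nu$, and eventually $J\rho^2\le v\le2J\rho^2$. Constants in this appendix may depend on $\nu$.

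### B.1 Reduction to finitely many moments

Let $X=(X_l)_{l\ge0}$, where $X_l=\int t^lg(t,\phi)\,\nu(dt)$. These moments determine the continuous function $g(\cdot,\phi)$ on the support of $\nu$, so $G(\phi)$ is a function of $X$.

Let $E_\circ$ denote expectation when $\phi\sim\pi_0$. The variable $X$ takes values in a compact set. By the Stone-Weierstrass theorem, polynomials in finitely many $X_l$ are dense in the $L^1$ and $L^2$ spaces of functions of $X$.

On a small bounded complex neighborhood $\Omega$ of $B$, define
$$q_z=\frac{E_\circ[e^{\langle z,S\rangle}\mid X]}{E_\circ e^{\langle z,S\rangle}}=\frac1{E_\circ e^{\langle z,S\rangle}}\sum_n\frac{z^n}{n!}S_n,\qquad S_n=E_\circ[S^n\mid X],\tag{11}$$
where $n$ runs over multi-indices. This function is bounded and holomorphic in $z$. Under $\beta\in B$, the law of $X$ has density $q_\beta\in[c,C]$ with respect to its law under $\pi_0$.

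**Lemma 5.** *There is a finite vector $\Psi(X)$ of polynomials such that, with $\mu(\beta)=E_\circ[q_\beta\Psi]$,*
$$|E_\circ[a(q_\beta-q_{\beta'})]|\le C\,|\mu(\beta)-\mu(\beta')|\,\sup_{z\in\Omega}|E_\circ[aq_z]|$$
*for all $\beta,\beta'\in B$ and all integrable real functions $a$ of $X$.*

The use of Noetherianity to select finitely many measurements is due, in related settings, to Sontag (2002) and Belkin and Sinha (2010). We need a uniform linear inequality.

**Proof.** Put $F_a(z,z')=E_\circ[a(q_z-q_{z'})]$. Let $\mathfrak F$ be the closure of $\{F_a:a\text{ a real polynomial}\}$ in the supremum norm on $\Omega\times\Omega$. This real Banach space of holomorphic functions contains $F_a$ for every integrable $a$.

Fix a point of $B\times B$. The ring of holomorphic germs at this point is Noetherian (Hörmander, 1990, Section 6.3). So finitely many $F_1,\dots,F_n\in\mathfrak F$ generate the same ideal as $\mathfrak F$.

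Consequently, $\mathfrak F$ is the union over $j\ge1$ of the sets of $F$ satisfying $|F|\le j\sum_l|F_l|$ within distance $1/j$ of the point. These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball centered at $0$.

Cover $B\times B$ by finitely many of the resulting neighborhoods and pool the generators. We obtain
$$|F|\le C\|F\|_\infty\sum_{l\le n}|F_l|\quad\text{on }B\times B,\qquad F\in\mathfrak F.$$
Choose polynomials $\Psi_l$ with $\|F_l-F_{\Psi_l}\|_\infty\le1/(2Cn)$. Applying the inequality to these differences gives $\sum_l|F_l|\le2\sum_l|F_{\Psi_l}|$ on $B\times B$. Taking $F=F_a$ concludes the proof. ∎

### B.2 Concentration of the posterior given the noisy data

Let $\theta$ be the true parameter, drawn from the prior, with total variance $v$. Given $y'$, draw $\theta'$ from the exact posterior, independently of everything else, and let $v'$ be its total variance. Then $(\theta',y')$ and $(\theta,y')$ have the same law. Put $d=|\mu(\beta)-\mu(\beta')|$. We claim that, eventually along the sequence,
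$$\|d\|_4\le\frac C{\sqrt N},\qquad\frac{\|v-v'\|_4}{J\rho^2}\le\frac{C\rho^{5/2}}{\sqrt N}.\tag{12}$$

For one subject, let $X'_l=J^{-1}\sum_jt_j^ly'_j$. Since $\nu_J\to\nu$, $g$ is uniformly continuous and $v/J\to0$, we have $X'_l-X_l\to0$ in every $L^m$, uniformly in $\phi$ and $v$.

Let $\mu'(\beta,v)$ be the mean of $\Psi(X')$. Apply Lemma 5 to the coordinates of $E[\Psi(X')\mid X]-\Psi(X)$, which tend to zero uniformly. Eventually
$$d\le2|\mu'(\beta,v)-\mu'(\beta',v)|.$$
The average of $\Psi(X')$ over the subjects is within $C/\sqrt N$, in $L^4$, of both $\mu'(\beta,v)$ and $\mu'(\beta',v')$. This proves (12) in case (a), where $v=v'$.

In case (b), $\mu'$ is a polynomial in $v/J$ of fixed degree with bounded coefficients. Hence
$$\|d\|_4\le C/\sqrt N+C\|v-v'\|_4/J.$$
The statistic $|y_i'|^2/J$ has mean $v+E_\circ[q_\beta|G|^2/J]$, and its centered $L^4$ norm is at most $C(1+\sqrt J\rho^2)$. The same comparison, together with Lemma 5 for $a=|G|^2/J$, gives
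$$\|v-v'\|_4\le C(1+\sqrt J\rho^2)/\sqrt N+C\|d\|_4.$$
Since $J\ge\rho^{-5}\to\infty$, these two inequalities imply (12).

### B.3 The information bound

Let $\mathbf X$ collect the variables $X$ of the $N$ subjects. Let $P^i_{\beta,v}$ be the conditional law of $X$ for subject $i$ given $y_i'$. Given $\mathbf X$, the pair $(y,y')$ is independent of $\beta$; in case (b), this uses the prior independence of $\sigma$ and $\beta$. The chain rule and the convexity of relative entropy give
$$I(\beta;y\mid y')\le I(\beta;\mathbf X\mid y')\le I(\theta;\mathbf X\mid y')\le\sum_i\overline{\mathbb E}\,\mathrm{KL}(P^i_{\beta,v}\|P^i_{\beta',v'}).\tag{13}$$

1. *Change of $v$.* Let $O_i$ be the oscillation of $\log(dP^i_{\beta',v}/dP^i_{\beta',v'})$. Write $P_1,P_2,P_3$ for $P^i_{\beta,v},P^i_{\beta',v},P^i_{\beta',v'}$. Hoeffding's lemma and Pinsker's inequality give
$$\mathrm{KL}(P_1\|P_3)\le\mathrm{KL}(P_1\|P_2)+\mathrm{KL}(P_2\|P_3)+O_iD(P_1,P_2)\le2\,\mathrm{KL}(P_1\|P_2)+O_i^2.$$
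We have $O_i\le|v-v'|(J\rho^2)^{-2}\operatorname{osc}_\phi|y_i'-G(\phi)|^2$. Since $G$ is $L\sqrt J$-Lipschitz, Dudley's bound shows that this last oscillation has $L^4$ norm at most $C(J+\sqrt{J\cdot J\rho^2})\le CJ$. By (12) and Hölder's inequality, $\sum_i\overline{\mathbb E}\,O_i^2\le C\rho$.

2. *Change of $\beta$.* Denote by a bar, and by $\operatorname{Var}_i$, the conditional mean and variance given $y'_i$ when $\phi\sim\pi_0$ and the residual variance is $v$. Put $e=q_\beta-q_{\beta'}$ and $\Upsilon_i=\sup_{z\in\Omega}\operatorname{Var}_i(q_z)$.

Let $\varpi$ be the density of this conditional law of $X$ with respect to its unconditional law. Lemma 5 with $a=\varpi$ gives $|\bar e|\le Cd$. With $a=\varpi(e-\bar e)$, Lemma 5 and the Cauchy-Schwarz inequality give
$$\operatorname{Var}_i(e)\le Cd\,\{\operatorname{Var}_i(e)\,\Upsilon_i\}^{1/2}.$$
Hence $\operatorname{Var}_i(e)\le Cd^2\Upsilon_i$.

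With respect to the same conditional law, $P_1$ and $P_2$ have densities bounded below, whose difference is
$$\frac{q_\beta}{\bar q_\beta}-\frac{q_{\beta'}}{\bar q_{\beta'}}=\frac{e-\bar e}{\bar q_\beta}-\frac{(q_{\beta'}-\bar q_{\beta'})\,\bar e}{\bar q_\beta\,\bar q_{\beta'}}.$$
Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_1\|P_2)\le Cd^2\Upsilon_i$. By (12), (13) and step 1,
$$I(\beta;y\mid y')\le CN\|d\|_4^2\,\|\Upsilon_1\|_2+C\rho\le C\|\Upsilon_1\|_2+C\rho.$$

3. *Conclusion.* For every polynomial $a$,
$$E_\circ\operatorname{Var}_1(S_n)\le E_\circ(S_n-a(X'))^2\longrightarrow E_\circ(S_n-a(X))^2,$$
uniformly in $v$. The limit can be made arbitrarily small, so $E_\circ\operatorname{Var}_1(S_n)\to0$ for each $n$.

By (11), $\Upsilon_1^{1/2}\le C\sum_nC^{|n|}\operatorname{Var}_1(S_n)^{1/2}/n!$, and $|S_n|\le C^{|n|}$. Dominated convergence gives $E_\circ\Upsilon_1^{1/2}\to0$, uniformly in $v$. Since $\Upsilon_1$ and $q_\beta$ are bounded, $\|\Upsilon_1\|_2\to0$. ∎
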